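# On the Minimal Loss of Conditional GANs That Estimate Their Own Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Classifier-Noise-Invariant Conditional GAN (CNI-CGAN) corrupts its labels with a confusion matrix measured on its own samples. Its theory describes generators that fool the discriminator exactly. We ask whether such a generator exists and, if not, how close one can come. When pseudo labels are drawn from a soft classifier with $K+1$ classes, a generator with $M$ labels can reach zero loss only if the classifier's output takes at most $M$ values. For regular output densities, we prove that the minimal Jensen–Shannon loss is asymptotic to a constant times $M^{-4/K}$, for every $K$. Generators with disjoint classes cannot beat the classical quantization rate $M^{-2/K}$, so overlapping classes square the error. The constant is the product of a supremum over monotone vector fields and a universal factor. We compute this factor exactly for $K=1,2$ and asymptotically for large $K$.

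**Keywords:** PU Learning · Robust Generation · Optimal Quantization.

## 1 Introduction

Conditional generative models are often trained on labels predicted by a classifier, and such labels are noisy. Robust conditional GANs [2,3] compensate by passing the generator's label through a confusion matrix before the discriminator sees it. The matrix is either known or learned as a free parameter. For labels supplied by a Positive-Unlabeled (PU) classifier, Yu et al. [1] proposed a third option, CNI-CGAN, which measures the matrix by running the classifier on generated samples.

This choice changes the game, because the noise channel now depends on the generator. The guarantee in [1] starts from an exact match between real and generated pairs. For an ordinary GAN, an unrestricted generator can always achieve such a match [4]. For CNI-CGAN, the match is a fixed-point equation that may have no solution. To our knowledge, the value of this game has not been studied.

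The problem turns out to be one of quantization. Each row of the measured matrix is the centroid of the classifier's outputs within one generated class, and the discriminator asks that these centroids also be unbiased. Classical quantizers have centroids as codewords [5,6,7], while dual quantizers are unbiased [8]. No quantizer of a bounded continuous distribution has both properties. Neither theory gives the least bias that is compatible with the centroid condition.

In this paper, we determine that bias, and with it the asymptotic value of the CNI-CGAN game. We first prove loss floors that hold for every classifier and every number of labels. We then prove a sharp limit theorem, an analogue of Zador's theorem with twice the exponent. Finally, we evaluate its universal constant.

## 2 Our Results

### 2.1 The CNI-CGAN Game

**Problem Setting.** There are $K$ positive classes and one negative class. A fixed classifier assigns to $x$ a score $s(x)$ in
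$$\Delta=\{s\in\mathbb R^K:\ s_j\ge0,\ \textstyle\sum_j s_j\le 1\}.$$
The pseudo label $PU(x)$ equals $j\le K$ with probability $s_j(x)$, and $K+1$ otherwise. The hard labels of [1] are the case where $s(x)$ is always one of the vertices $e_1,\dots,e_K,e_{K+1}=0$. We write $p$ for the data distribution and $\mu$ for the law of $s(x)$ under $p$.

A *generator with $M$ labels* is any joint law $G$ of $(x_g,y)$ with $y\in[M]$. The original method has $M=K+1$. We allow any $M$ and any label prior. As in [1, Eq. (1)], the confusion matrix is
$$\tilde C_{kj}=\Pr(PU(x_g)=j\mid y=k).\tag{1}$$
Let $P$ be the law of the real pair $(x,PU(x))$. Let $Q$ be the law of $(x_g,\tilde y)$, where $\tilde y$ is drawn from row $y$ of $\tilde C$. With the logarithmic measuring function, the optimal discriminator attains $2\,\mathrm{JS}(P,Q)-\log4$ [4]. We therefore study
$$L(G)=\mathrm{JS}(P,Q),\qquad V_M=\inf\{L(G): G\text{ has at most }M\text{ labels}\}.$$

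**A Floor for Every Classifier.** Put $c_k=\mathbb E[s(x_g)\mid y=k]$, the first $K$ entries of row $k$ of $\tilde C$. Denote the $M$-means cost of the scores by
$$\mathcal E_M=\inf_{a_1,\dots,a_M}\int\min_k|s-a_k|^2\,d\mu .$$

**Theorem 1** (Loss Floors). *For any classifier, any $p$ and any generator $G$ with $M$ labels:*

*(1) $L(G)\ge \mathcal E_M^2/32$. Moreover, $L(G)=0$ if and only if $x_g\sim p$ and $s(x_g)=c_y$ almost surely. Hence $V_M=0$ if and only if $\mu$ is supported on at most $M$ points.*

*(2) If the generated classes are disjoint, meaning that $y$ is a function of $x_g$, then $L(G)\ge\mathcal E_M/16$.*

The proof is in Appendix A. The theorem shows what the exact match assumed in [1] requires. The clean generator has zero loss only if the score is constant on each true class. With hard labels, zero loss is attainable, but only when each generated class lies inside one decision region of the classifier.

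### 2.2 The Sharp Rate

The two floors differ by a square. We show that the smaller one has the right order, and we find the exact constant. It has two ingredients.

**The Universal Factor.** A *scheme* with $N$ labels is a random triple $(X,Y,Z)$ with the following properties:

- $X$ is uniform on $\mathbb T^K=\mathbb R^K/\mathbb Z^K$, and $Y\in[N]$;
- $Z\in\mathbb R^K$ is bounded;
- the *codeword* $X-Z \bmod \mathbb Z^K$ depends only on $Y$.

A scheme is *balanced* if $\mathbb E[Z\mid X]=\mathbb E[Z\mid Y]=0$, that is, if it is both unbiased and centroidal. This is possible on the torus: stochastic rounding to $\mathbb Z^K$ is an example. Define
$$\theta_K=\inf\Big\{K\,N^{2/K}\det\big(\mathbb E[ZZ^\top]\big)^{1/K}:\ (X,Y,Z)\text{ balanced with }N\text{ labels},\ N\ge1\Big\}.\tag{2}$$

**The Data-Dependent Factor.** Suppose that $\mu$ has a density $\rho$. A smooth field $f:\mathbb R^K\to\mathbb R^K$ is *monotone* if $H_f=\frac12(\nabla f+\nabla f^\top)\succeq0$ everywhere. With $J(s)=\mathrm{diag}(s)-ss^\top$, put
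$$\Phi(f)=\int\det(\rho H_f)^{\frac1{K+2}}\,ds,\qquad \|f\|_*^2=\int f^\top Jf\,d\mu,\qquad A(\rho)=\sup_f\frac{\Phi(f)^{1+2/K}}{\|f\|_*}.$$
The supremum is over smooth monotone $f$ with $\|f\|_*>0$.

**Theorem 2** (Value of the Game). *Let $K\ge1$. Assume that $\sqrt\rho$ is Lipschitz on $\mathbb R^K$, with compact support in the interior of $\Delta$. Then $0<A(\rho)<\infty$ and*
$$\lim_{M\to\infty}M^{4/K}\,V_M=\tfrac18\,\theta_K^2\,A(\rho)^2 .$$
*The limit is achieved by generators with $x_g\sim p$.*

The proof is in Appendix B. The assumption holds for every $C^2$ density with such a support. Since $\mathcal E_M\asymp M^{-2/K}$ [5], disjoint classes need at least order $\varepsilon^{-K/2}$ labels to reach loss $\varepsilon$, whereas overlapping classes need order $\varepsilon^{-K/4}$.

**Comparison with RCGAN.** The bounds of [2] concern a confusion matrix that does not depend on the generator. If the matrix is a free parameter, then $M=K+1$, $\tilde C=I$ and $G=P$ give zero loss. The floors above therefore come entirely from rule (1).

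**Comparison with Quantization.** Zador's theorem [5], its Bregman versions [6,7] and its dual version [8] all give quadratic loss of order $M^{-2/K}$. The functional $\Phi(\nabla F)$, for one prescribed convex function $F$, appears in [6,7]. It is a weighted form of the affine surface area familiar from polytope approximation [9]. In Theorem 2 the discriminator chooses the field, and the field need not be a gradient.

Reconstruction from soft centroids also appears in Cluster-NMF [10] and in Durrmeyer operators [11]. The second-order cancellation on a uniform grid is familiar from linear binning [12]. We know of no earlier lower bound over all soft partitions, or sharp constant, for this problem. Our proof borrows the blow-up method of [14] and the polarity between monotone maps and positive semidefinite stresses [13].

## 3 Explicit Constants

**Theorem 3** (The Universal Factor). *We have $0<\theta_K<\infty$ for all $K$, and*
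$$\theta_1=\frac16,\qquad\theta_2=\frac1{2\sqrt3},\qquad \theta_K\sim\frac K{2\pi e}\quad(K\to\infty).$$

The proof is in Appendix C. The first two values are the classical Delaunay constants [8,9]. Thus, under the assumptions of Theorem 2, binary PU learning ($K=1$) has
$$V_M\sim\frac1{288\,M^4}\ \sup_{f'\ge0}\frac{\big(\int_0^1(\rho f')^{1/3}ds\big)^6}{\int_0^1s(1-s)f^2\rho\,ds}.$$
With two positive classes, $V_M\sim A(\rho)^2/(96M^2)$.

## 4 Discussion and Conclusion

Our results concern the global optimum of the population adversarial loss, and do not address training dynamics or the auxiliary loss of [1]. The lower bounds apply to every generator, including those with the uniform label prior used there. The matching construction chooses its own prior. The limit exists for every $K$, but we have not evaluated $\theta_K$ for any fixed $K\ge3$.

In summary, measuring the confusion matrix on generated samples turns robust generation into a quantization problem for the classifier's scores. For scores with a regular density the game has no exact match, and its near-optimal generators must use overlapping classes when $M$ is large.

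## Appendix A. Proof of Theorem 1

Write $S=s(x_g)$, $Y=y$ and $Z=S-c_Y$, so that $\mathbb E[Z\mid Y]=0$. Let $\bar P=(P+Q)/2$ and $dP=(1+t)\,d\bar P$. Since $(1+t)\log(1+t)+(1-t)\log(1-t)\ge t^2$,
$$\int t^2d\bar P\le2L,\qquad \mathrm{TV}(P,Q)=\int|t|\,d\bar P\le\sqrt{2L}.\tag{3}$$
For a bounded measurable field $f$ on $\Delta$, consider the test function $T_f(x,j)=f(s(x))\cdot(s(x)-e_j)$. Then
$$\mathbb E_PT_f=0,\qquad\mathbb E_PT_f^2=\|f\|_*^2,\qquad \mathbb E_QT_f=\mathbb E[f(S)\cdot Z]=\mathbb E[(f(S)-f(c_Y))\cdot Z].\tag{4}$$

**Proof of (1).** For $f(s)=s$ we get $\mathbb E_QT_f=\mathbb E|Z|^2$. The function $T_f-\min_k|s(x)-c_k|^2$ takes values in $[-3,1]$. Its $Q$-mean is nonnegative and its $P$-mean is at most $-\mathcal E_M$. Hence $\mathcal E_M\le4\,\mathrm{TV}(P,Q)\le4\sqrt{2L}$.

If $L=0$, then $P=Q$, so $x_g\sim p$ and $\mathbb E|Z|^2=0$. The converse is immediate. If $\mu$ is supported on at most $M$ points, labeling $x\sim p$ by its score gives $L=0$. Otherwise $\mathcal E_M>0$.

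**Proof of (2).** Let $p(x),p_g(x)$ be densities with respect to a common measure. Let $u,v$ be the full probability vectors corresponding to $s(x),c_{y(x)}$, with $y(x)$ arbitrary where $p_g(x)=0$. Minimizing over the value of $p_g(x)$ gives
$$\sum_j\big(\sqrt{p\,u_j}-\sqrt{p_gv_j}\big)^2\ge p\Big(1-\big(\textstyle\sum_j\sqrt{u_jv_j}\big)^2\Big)\ge\frac p4\|u-v\|_1^2\ge\frac p4|s(x)-c_{y(x)}|^2 .$$
The left side integrates to at most $2\int t^2d\bar P\le4L$, and the right side to at least $\mathcal E_M/4$. ∎

## Appendix B. Proof of Theorem 2

Let $\Omega=\{\rho>0\}$. We write $\mathbb E[\xi;B]=\mathbb E[\xi\mathbf 1_B]$. Weak convergence means convergence of integrals against continuous, compactly supported functions. By (2) and the AM–GM inequality, every balanced scheme and every matrix $H\succeq0$ satisfy
$$N^{2/K}\,\mathbb E[Z^\top HZ]\ge\theta_K(\det H)^{1/K}.\tag{5}$$

### B.1 Repairing Nearly Balanced Schemes

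We first extend (5) to schemes that are only approximately balanced. To *recenter* a scheme is to replace $Z$ by $Z-\mathbb E[Z\mid Y]$. This gives another scheme and does not increase $\mathbb E[Z^\top HZ]$.

**Lemma 1.** *Let a scheme have $N$ labels, $|Z|\le1/8$, and defect $\delta=\mathbb E|\mathbb E[Z\mid X]|+\mathbb E|\mathbb E[Z\mid Y]|$. Then there is a balanced scheme with $N+1$ labels for which $\mathbb E[Z^\top HZ]$ is larger by at most $2(1+\sqrt K)^2\|H\|\delta$.*

*Proof.* Recenter. Now $|Z|\le1/4$, and $F(X)=\mathbb E[Z\mid X]$ satisfies $\|F\|_1\le\delta$. Let $Tg(X)=\mathbb E[\mathbb E[g(X)\mid Y]\mid X]$ and $\eta=\sum_{i\ge0}2^{-i}T^i|F|$. Then
$$\eta=|F|+\tfrac12T\eta,\qquad\eta\le\tfrac12,\qquad\|\eta\|_1\le2\delta .$$
Discard the label with probability $\eta(X)$. Among the survivors with label $k$, the mean of $Z$ is
$$z_k=-\frac{\mathbb E[\eta(X)Z\mid Y=k]}{\mathbb E[1-\eta(X)\mid Y=k]},\qquad\text{so}\qquad |z_k|\le\tfrac12\mathbb E[\eta(X)\mid Y=k].$$
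Recenter the survivors. Their contribution to $\mathbb E[Z\mid X]$ becomes $F'=(1-\eta)(F-\mathbb E[z_Y\mid X])$, and $|F'|\le|F|+\frac12T\eta=\eta$.

Give the discarded points one new label with codeword $0$. For them, choose $Z\in X+\mathbb Z^K$ with conditional mean $-F'(X)/\eta(X)$, by stochastic rounding. This can be done with $|Z|\le1+\sqrt K$. Now $\mathbb E[Z\mid X]=0$, so $\mathbb EZ=0$. All old labels are centered, hence the new one is centered too. It has probability at most $2\delta$, which gives the bound. ∎

**The Grid Corrector.** The integer translates of $q(t)=\prod_i(1-|t_i|)_+$ sum to one and reproduce linear functions. Take an integer $m$, a vector field $W$ and a function $\eta\ge Km|W|$. For $a\in m^{-1}\mathbb Z^K$, define
$$\kappa_a(x)=\sum_{i=1}^K\sum_\pm\Big(\frac{\eta(x)}{2K}\pm\frac{mW_i(x)}2\Big)\,q\big(m(x-a)\pm e_i\big).\tag{6}$$
These functions are nonnegative, vanish for $|x-a|>(1+\sqrt K)/m$, and satisfy
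$$\sum_a\kappa_a=\eta,\qquad\sum_a\kappa_a(x)(x-a)=-W(x).\tag{7}$$
They are linear in $(\eta,W)$, with continuous coefficients. For $W=0$ we have $\kappa_a=\eta\,\bar q(m(\cdot-a))$, where $\bar q=\frac1{2K}\sum_{i,\pm}q(\cdot\pm e_i)$ is even. In general, $\kappa_a\le2\eta\,\bar q(m(\cdot-a))$.

**Lemma 2.** *Consider a sequence of schemes with $N_n$ labels, $\mathbb E[Z\mid Y]=0$ and $\|Z\|_\infty\to0$. Put $F_n(X)=\mathbb E[Z\mid X]$. Suppose that, for some positive $\sigma_n\to0$ and finite $R,\Lambda_1,\Lambda_2$:*

- *$F_n/\sigma_n\to0$ weakly;*
- *$\limsup\sigma_n^{-1}\int g|F_n|\le R\int g$ for every continuous $g\ge0$ on $\mathbb T^K$;*
- *$\limsup N_n^{2/K}\sigma_n\le\Lambda_1$ and $\limsup\sigma_n^{-1}\mathbb E[Z^\top HZ]\le\Lambda_2$.*

*Then $\Lambda_1\Lambda_2\ge\theta_K(\det H)^{1/K}$.*

*Proof.* Along a subsequence, $|F_n|/\sigma_n$ converges weakly to a function $g_0$ with $0\le g_0\le R$. Fix $m\ge8(1+\sqrt K)$ and apply (6) with
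$$W=F_n,\qquad\eta=Km\big(|F_n|+\sigma_n(R-g_0)\big).$$
Then $\|\eta\|_\infty\to0$, and $\eta/\sigma_n$ converges weakly to the constant $KmR$. Represent $X$ in $[0,1)^K$. With probability $\kappa_a(X)$, replace the label by a new label $a\bmod\mathbb Z^K$ and set $Z=X-a$. This adds $m^K$ labels and raises $\mathbb E[Z^\top HZ]$ by at most $C\sigma_n/m$, with $C$ independent of $m$.

The new scheme has defect $o(\sigma_n)$, for three reasons.

- By (7), $\mathbb E[Z\mid X]$ is now $-\eta F_n$, whose $L^1$ norm is $o(\sigma_n)$.
- Over the old labels, $\sum_k|\mathbb E[Z;Y=k]|$ is at most $\|\eta\|_1$ times the old $\|Z\|_\infty$, which is $o(\sigma_n)$.
- For each new label, $\sigma_n^{-1}\int_{\mathbb R^K}\kappa_a(x)(x-a)\,dx\to KmR\int\bar q(m(x-a))(x-a)\,dx=0$.

Lemma 1 and (5) now give
$$(N_n+m^K+1)^{2/K}\sigma_n\big(\Lambda_2+C/m+o(1)\big)\ge\theta_K(\det H)^{1/K}.$$
Let $n\to\infty$, and then $m\to\infty$. ∎

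### B.2 The Lower Bound

Put $h=M^{-1/K}$. Take generators along a subsequence on which $h^{-4}L$ converges to $\liminf M^{4/K}V_M$, which we may assume finite. Let $\nu$ be the law of $S$. Applying (3) and (4) to $f(s)=s$ and to all $f$ with $|f|\le1$ gives
$$\mathrm{TV}(\nu,\mu)+\mathbb E|\mathbb E[Z\mid S]|+\mathbb E|Z|^2\le Ch^2.\tag{8}$$
Along a further subsequence we have weak limits
$$\Pi_M=h^{-2}\,\mathbb E[ZZ^\top;(S,Z)\in\cdot\,]\to\Pi,\qquad M^{-1}\sum_k\delta_{c_k}\to\lambda .$$
Let $U=\Pi(\cdot\times\{0\})$. Let $U_0$ and $\lambda_0$ be the densities of the absolutely continuous parts of $U$ and $\lambda$. We claim that for almost every $x\in\Omega$ and all $H\succeq0$,
$$\lambda_0(x)^{2/K}\operatorname{tr}(HU_0(x))\ge\theta_K\,\rho(x)(\det H)^{1/K}.\tag{9}$$

**The Claim Implies the Bound.** Fix a smooth monotone $f$. The matrix $\int_0^1H_f(s-tz)\,dt$ is positive semidefinite and continuous in $(s,z)$. So (4) gives
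$$\lim h^{-2}\,\mathbb E_QT_f\ge\int\operatorname{tr}(H_fU_0)\,ds\ge\theta_K\Phi(f)^{1+2/K}.$$
For the last step, raise (9) to the power $K/(K+2)$, integrate, and use Hölder's inequality with $\int\lambda_0\le1$. On the other hand, (3) and Cauchy–Schwarz give
$$(\mathbb E_QT_f)^2=\Big(2\int T_f\,t\,d\bar P\Big)^2\le8L\int T_f^2\,d\bar P=8L\big(\|f\|_*^2+o(1)\big).$$
Taking the supremum over $f$ yields $\liminf M^{4/K}V_M\ge\theta_K^2A(\rho)^2/8$. It remains to prove (9).

**Step 1: Truncation.** Fix $\tau\in(0,1)$ such that $\Pi$ does not charge $\{|z|=\tau\}$, and put
$$\omega(\tau)=\tau+\int_{|z|>\tau}\frac\tau{|z|}\,d(\operatorname{tr}\Pi).$$
By dominated convergence, $\omega(\tau)\to0$ as $\tau\to0$.

Couple $S$ with $S'\sim\mu$ so that $\Pr(S'\ne S)\le Ch^2$. On the event $\mathcal B=\{S'\ne S\}\cup\{|Z|>\tau\}$, replace the label by the point of $(\tau/\sqrt K)\mathbb Z^K$ nearest to $S'$, which serves as its own codeword. Old labels keep their codewords. Call the resulting label $Y'$, and put $Z'=S'-c_{Y'}$. We have added $O(\tau^{-K})$ labels, and $|Z'|\le\tau$. For large $M$,
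$$\mathbb E[|Z|+|Z'|;\mathcal B]\le Ch^2+2\,\mathbb E[|Z|;|Z|>\tau]\le Ch^2\omega(\tau)/\tau .$$
Combining this with (8), we obtain
$$\mathbb E|\mathbb E[Z'\mid S']|+\mathbb E|\mathbb E[Z'\mid Y']|\le Ch^2\omega(\tau)/\tau.\tag{10}$$
The same estimate shows that $h^{-2}\mathbb E[Z'Z'^\top;S'\in\cdot\,]$ is within $C\omega(\tau)$ of $\Pi_M(\cdot\times\{|z|\le\tau\})$ in total variation. As $M\to\infty$, the latter converges weakly to $\Pi(\cdot\times\{|z|\le\tau\})$. This limit tends to $U$ in total variation as $\tau\to0$.

**Step 2: Blow-Up.** Take admissible $\tau_n\to0$ and put $\ell_n=\tau_n/\sqrt{\omega(\tau_n)}$. Then $\ell_n\to0$ and $\tau_n/\ell_n\to0$. For each $n$, apply Step 1 at level $\tau_n$ with a large $M=M_n$. We drop the primes and most indices $n$, and define
$$U_n=h^{-2}\mathbb E[ZZ^\top;S\in\cdot\,],\qquad\lambda_n=M^{-1}\sum_k\delta_{c_k},$$
$$\beta_n=\ell h^{-2}\Big(|\mathbb E[Z\mid S=\cdot\,]|\,\mu+\sum_k|\mathbb E[Z;Y=k]|\,\delta_{c_k}\Big).$$
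By (10), the mass of $\beta_n$ tends to zero. By Step 1, we can take $M_n$ so large that:

- $\sigma=h^2/\ell^2\to0$;
- each of $U_n-U$ and $\lambda_n-\lambda$ is the sum of a measure of total variation $o(1)$ and a measure of bounded-Lipschitz norm $o(\ell^{K+1})$.

For $x\in\Omega$, let $\xi(s)=(s-x)/\ell$. The *zoom* of a measure at $x$ is $\ell^{-K}$ times its image under $\xi$. By Lebesgue's differentiation theorem, the zooms of $U$ and $\lambda$ converge to $U_0(x)\,d\xi$ and $\lambda_0(x)\,d\xi$ for almost every $x$. By Fubini's theorem, measures of total variation $o(1)$ have zooms that tend to zero on bounded sets, for almost every $x$ along a subsequence. The bounded-Lipschitz errors have zooms that tend to zero against Lipschitz test functions.

Hence, along a subsequence and for almost every $x\in\Omega$, the zooms of $U_n$, $\lambda_n$ and $\beta_n$ converge weakly to
$$U_0(x)\,d\xi,\qquad\lambda_0(x)\,d\xi,\qquad0.\tag{11}$$
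Fix such an $x$.

**Step 3: Wrapping Around the Torus.** Fix $\varepsilon>0$. Choose a smooth $\chi\ge0$, supported in the interior of a cube of side $1+\varepsilon$, whose integer translates sum to one. Reweight the law of $(S,Y,Z)$ by the probability density
$$w(S)=\ell^{-K}\chi(\xi(S))/\rho(S).$$
Under the new law, $(\xi(S)\bmod\mathbb Z^K,\ Y,\ Z/\ell)$ is a scheme, and its displacements are at most $\tau/\ell\to0$. Let $N$ count its labels of positive probability. By (11),
$$\limsup N^{2/K}\sigma\le(1+\varepsilon)^2\lambda_0(x)^{2/K},\qquad\frac{\mathbb E[w(S)Z^\top HZ]}{\sigma\ell^2}\to\frac{\operatorname{tr}(HU_0(x))}{\rho(x)}.\tag{12}$$
Also by (11), the conditional mean of the displacement given the position has $L^1$ norm $o(\sigma)$.

Consider next the centroid errors $d_k=\ell^{-1}\mathbb E[w(S)Z;Y=k]$. Since $1/\rho$ is Lipschitz near $x$ and $|Z|/\ell\to0$, we have uniformly
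$$w(S)-w(c_Y)=\ell^{-K-1}\Big(\rho(x)^{-1}\nabla\chi(\xi(S))\cdot Z+o(|Z|)\Big).$$
All terms here vanish unless $\xi(S)$ lies in a fixed bounded set. So (11) gives
$$\frac{d_k}\sigma=\frac{\ell^{-K}h^{-2}}{\rho(x)}\,\mathbb E\big[ZZ^\top\nabla\chi(\xi(S));Y=k\big]+r_k,\qquad\sum_k|r_k|\to0.\tag{13}$$

Recenter the scheme. Its conditional mean displacement becomes $F_n=-\sum_kd_kp_k+o(\sigma)$ in $L^1$. Here $p_k$ is the density of the position given label $k$, and its support has diameter at most $2\tau/\ell$. For continuous periodic $g\ge0$, (11) and (13) therefore yield
$$\frac1\sigma\int_{\mathbb T^K}gF_n\to-\frac{U_0(x)}{\rho(x)}\int_{\mathbb R^K}g\,\nabla\chi=0,$$
$$\limsup\frac1\sigma\int_{\mathbb T^K}g|F_n|\le\frac{\operatorname{tr}U_0(x)}{\rho(x)}\int_{\mathbb R^K}g\,|\nabla\chi|\le R\int_{\mathbb T^K}g ,$$
with $R$ independent of $g$. The first limit vanishes because the integer translates of $\nabla\chi$ sum to zero. Lemma 2 now applies with the bounds (12), and letting $\varepsilon\to0$ proves (9). ∎

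### B.3 Duality

We equip vector fields with the Hilbert norm $\|b\|^2=\int b^\top J^{-1}b\,d\mu$. It is dual to $\|\cdot\|_*$ under the pairing $\langle f,b\rangle=\int f\cdot b\,d\mu$. Both norms are equivalent to that of $L^2(\mu)$.

For a smooth symmetric matrix field $\Sigma$, put $b_\Sigma=-\operatorname{div}(\rho\Sigma)/\rho$. Its norm is finite because $|\nabla\rho|\le C\sqrt\rho$. For $\Sigma\succ0$, put
$$n(\Sigma)=\int_{[0,1]^K}(\det\Sigma)^{-1/2}ds .$$
The AM–GM and Jensen inequalities give $K\Phi(f)^{1+2/K}\le\int\rho\operatorname{div}f=\langle f,b_I\rangle$. Hence $A(\rho)\le\|b_I\|/K<\infty$. Taking $f(s)=s$ shows that $A(\rho)>0$.

Let $\mathcal C$ be the convex cone of finite sums $\sum_i\varphi_i(s)(s-z_i)$, where $\varphi_i\ge0$ is bounded and $z_i$ is the centroid of $\varphi_i\mu$. Up to scale, these are the biases that finitely many rarely used labels can create.

**Lemma 3.** *(a) If $\Sigma\succeq0$ is smooth, then $b_\Sigma$ lies in the closure of $\mathcal C$.*

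*(b) $\inf\{\|b_\Sigma+\gamma\|:\ \Sigma\succ0\text{ smooth},\ n(\Sigma)\le1,\ \gamma\in\mathcal C\}\le KA(\rho)$.*

*Proof.* We first study any $f\in L^2(\mu)$ with $\langle f,\gamma\rangle\ge0$ for all $\gamma\in\mathcal C$. Test with $\varphi=(\mathbf 1_{B(s,\epsilon)}+\mathbf 1_{B(s',\epsilon)})/\rho$ and let $\epsilon\to0$. This gives $(f(s)-f(s'))\cdot(s-s')\ge0$ for all Lebesgue points $s,s'\in\Omega$. By standard properties of monotone maps [16], $f$ is locally bounded in $\Omega$, and its symmetrized distributional gradient is a positive semidefinite Radon measure $\mathsf H$ on $\Omega$. Let $H_0$ be the density of the absolutely continuous part of $\mathsf H$.

For smooth $\Sigma\succeq0$, integrate by parts against $(\sqrt\rho-t)_+^2\Sigma$. This field is Lipschitz with compact support in $\Omega$, and its divergence is bounded by $C\sqrt\rho$. Letting $t\downarrow0$, with dominated convergence on the left and monotone convergence on the right, we obtain
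$$\langle f,b_\Sigma\rangle=\int_\Omega\rho\operatorname{tr}(\Sigma\,d\mathsf H)\ge0.\tag{14}$$
The bipolar theorem now proves (a). Taking $\Sigma=I$ also shows that $\rho\mathsf H$ is a finite measure.

Next we approximate $f$ by smooth monotone fields. By the Debrunner–Flor theorem [15], a monotone map from a subset of $\mathbb R^K$ into a closed ball extends to a monotone map from $\mathbb R^K$ into that ball. Apply this to $f$ restricted to its Lebesgue points with $|f|\le i$, and to the ball of radius $i$. The extensions are dominated by $|f|$, and on each compact subset of $\Omega$ they equal $f$ almost everywhere for large $i$.

Mollifying at sufficiently small scales gives smooth monotone $f_i\to f$ in $L^2(\mu)$, with $H_{f_i}\to H_0$ almost everywhere in $\Omega$. By Fatou's lemma,
$$\Big(\int_\Omega\det(\rho H_0)^{\frac1{K+2}}\Big)^{1+2/K}\le A(\rho)\,\|f\|_*.\tag{15}$$

For (b), let $\beta$ be the infimum, and assume $\beta>0$. The admissible fields $b_\Sigma+\gamma$ form a convex set, since $\det^{-1/2}$ is convex. So there is $f$ with $\|f\|_*=1$ and $\langle f,\cdot\rangle\ge\beta$ on this set. As $\mathcal C$ is a cone, $f$ is nonnegative on it, and (14) and (15) apply. Rescaling $\Sigma$ gives
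$$\beta\le n(\Sigma)^{2/K}\int_\Omega\rho\operatorname{tr}(\Sigma\,d\mathsf H)\tag{16}$$
for all smooth $\Sigma\succ0$. By bounded approximation with respect to the finite measure $ds+\rho\operatorname{tr}\mathsf H$ on $[0,1]^K$, (16) extends to Borel fields with eigenvalues in a compact subset of $(0,\infty)$.

For $t>0$, let $\Gamma=\rho H_0+tI$, with $\rho H_0=0$ outside $\Omega$. On a Lebesgue-null set carrying the singular part of $\mathsf H$, choose $\Sigma=R^{-1}I$. Off this set, choose
$$\Sigma=(\det\Gamma)^{\frac1{K+2}}\,\Gamma^{-1}\ \text{ where }\operatorname{tr}\Gamma\le R,\qquad\Sigma=I\ \text{ elsewhere}.$$
Since $\Gamma$ is integrable, letting $R\to\infty$ in (16) gives $\beta\le K\big(\int_{[0,1]^K}(\det\Gamma)^{1/(K+2)}\big)^{1+2/K}$. Let $t\to0$ and use (15). ∎

### B.4 The Upper Bound

**Generators from Profiles.** Let finitely many nonnegative *profiles* $\rho_k$ sum to $\rho$. Draw $x_g\sim p$, and give it label $k$ with probability $(\rho_k/\rho)(s(x_g))$. Then $c_k$ is the centroid of $\rho_k$. Given $x_g$ with score $s$, the label $\tilde y$ has probability vector $s-b(s)$, where
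$$\rho(s)\,b(s)=\sum_k\rho_k(s)(s-c_k).$$
The support of $\rho$ avoids $\partial\Delta$, so a Taylor expansion gives
$$L=\big(\tfrac18+o(1)\big)\|b\|^2\qquad\text{as }\|b\|_\infty\to0.\tag{17}$$

**Balanced Partitions.** Fix $\varepsilon>0$ and a balanced scheme whose value in (2) is $\theta'\le\theta_K+\varepsilon$. Its covariance $\mathbb E[ZZ^\top]$ is nonsingular, because otherwise $X$ would lie in a countable union of hyperplanes.

Lift the scheme to $\mathbb R^K$, and let $g_j(t)$ be the probability that the point $t$ is sent to the lifted codeword $a_j$. This gives a periodic partition of unity, with supports of uniformly bounded size, such that
$$\sum_jg_j(t)(t-a_j)=0,\qquad\int g_j(t)(t-a_j)\,dt=0 .$$
We call such a family a *balanced partition*. A linear change of variables makes its covariance equal to any prescribed $\Sigma_0\succ0$. It then has $(\theta'/K)^{K/2}(\det\Sigma_0)^{-1/2}$ codewords per unit volume.

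**Lemma 4.** *Let $(g_j,a_j)$ be a balanced partition with covariance $\Sigma_0$. Let $v\ge0$ be Lipschitz with compact support, and put $w=v^2$. Let $c_j$ be the centroids of the nonzero profiles $w(s)g_j(s/h)$, and put*
$$F_h(s)=\sum_jw(s)g_j(s/h)(s-c_j).$$
*Then $v(s)|c_j-ha_j|\le Ch^2$ whenever $g_j(s/h)>0$. Moreover, $|F_h|\le Ch^2v$, and $h^{-2}F_h\to-\Sigma_0\nabla w$ weakly in $L^2$ as $h\to0$.*

*Proof.* The two balance conditions give $F_h=w\sum_jg_j(\cdot/h)(ha_j-c_j)$ and
$$c_j-ha_j=h\,\frac{\int g_j(t)(t-a_j)\,(w(ht)-w(s))\,dt}{\int g_j(t)\,w(ht)\,dt}.$$
Let $g_j(s/h)>0$. If $v(s)\le C_0h$, the first claim follows from $|c_j-ha_j|\le Ch$. Otherwise, for $C_0$ large, we have $|w(ht)-w(s)|\le Chv(s)\le w(s)/2$ on the support of $g_j$, and the claim follows from the formula. The bound on $F_h$ is a consequence.

At points where $w$ is positive and differentiable, the formula also gives
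$$h^{-2}F_h(s)=-\sum_jg_j(s/h)\,\Sigma_j\nabla w(s)+o(1),$$
where $\Sigma_j$ is the covariance of the density $g_j/\int g_j$. Where $w=0$, both $F_h$ and $\nabla w$ vanish. The periodic function $\sum_jg_j\Sigma_j$ has mean $\Sigma_0$, so the weak limit follows by dominated convergence. ∎

**Step 1: Patches.** Take a nearly optimal $\Sigma$ in Lemma 3(b). Cut $[0,1]^K$ into small cubes and enlarge them slightly to cubes $B_\alpha$. Choose smooth $\psi_\alpha\ge0$, supported in $B_\alpha$, with $\sum_\alpha\psi_\alpha^2=1$ on $[0,1]^K$. By uniform continuity, we can do this so that there are constant matrices $0\prec\Sigma_\alpha\preceq\Sigma$ on $B_\alpha$ with
$$\sum_\alpha|B_\alpha|(\det\Sigma_\alpha)^{-1/2}\le1+\varepsilon .$$
Put $\Sigma^-=\sum_\alpha\psi_\alpha^2\Sigma_\alpha$. Applying Lemma 3(a) to $\Sigma-\Sigma^-$, we find $\gamma=\sum_i\varphi_i(s)(s-z_i)\in\mathcal C$ with
$$\|b_{\Sigma^-}+\gamma\|\le KA(\rho)+\varepsilon.\tag{18}$$

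Apply Lemma 4 to each $v=\sqrt\rho\,\psi_\alpha$, with covariance $\Sigma_\alpha$. The resulting profiles sum to $\rho$. Let $F_h$ now denote the sum of their contributions. Then $|F_h|\le Ch^2\sqrt\rho$, and $h^{-2}F_h\to\rho\,b_{\Sigma^-}$ weakly in $L^2$.

**Step 2: Removing the Oscillation.** By the last bound, there is a compact set $D\subset\Omega$ such that
$$\big\|\mathbf 1_{\Omega\setminus D}\,(h^{-2}F_h/\rho-b_{\Sigma^-})\big\|\le\varepsilon\quad\text{for all small }h.$$
The fields $W_h=\mathbf 1_D(h^{-2}F_h-\rho\,b_{\Sigma^-})$ are bounded by some $R$ and tend weakly to zero. Take a smooth $\zeta\ge0$ with compact support in $\Omega$ and $\zeta=1$ on $D$. Form the corrector (6) with $W=W_h$ and $\eta=KmR\zeta^2$.

For fixed $m$, only finitely many $\kappa_a$ are nonzero. As $h\to0$, their centroids $c_a^h$ converge to the centroids $c_a$ of $\zeta^2\bar q(m(\cdot-a))$. The integer translates of $\bar q$ form a balanced partition. Lemma 4 at scale $1/m$ therefore gives $\zeta(s)|c_a-a|\le Cm^{-2}$ wherever $\kappa_a(s)>0$. By (7),
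$$\sum_a\kappa_a(s)(s-c_a^h)=-W_h(s)+E_h(s),\qquad\limsup_{h\to0}\|E_h/\rho\|\le C/m,$$
with $C$ independent of $m$. Fix $m$ so that $C/m\le\varepsilon$.

**Step 3: Assembly.** Add the profiles $h^2\kappa_a$ and $h^2\varphi_i\rho$, whose number is bounded independently of $h$. Multiply the profiles of Step 1 by
$$1-h^2\big(\eta/\rho+\textstyle\sum_i\varphi_i\big)=1-O(h^2),$$
so that the total is again $\rho$. Those profiles have supports of diameter $O(h)$. Hence their centroids, and their contribution to $b$, change by $O(h^3)$ uniformly. Therefore $\|b\|_\infty=O(h)$ and
$$h^{-2}b=\frac{h^{-2}F_h-W_h+E_h}\rho+\gamma+O(h).$$
By (18) and Step 2, $\limsup h^{-2}\|b\|\le KA(\rho)+3\varepsilon$.

For small $h$, the number of labels is at most $(1+2\varepsilon)(\theta'/K)^{K/2}h^{-K}$. Given $M$, choose $h$ to make this quantity equal to $M$. Then (17) gives
$$\limsup_{M\to\infty}M^{4/K}V_M\le\frac18(1+2\varepsilon)^{4/K}\Big(\frac{\theta_K+\varepsilon}K\Big)^2\big(KA(\rho)+3\varepsilon\big)^2 .$$
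Letting $\varepsilon\to0$ completes the proof of Theorem 2. ∎

## Appendix C. Proof of Theorem 3

**Lower Bounds.** Lift a balanced scheme to $\mathbb R^K$. Change coordinates linearly so that its covariance is a multiple of $I$ and there is one codeword per unit volume. Its value in (2) is then $\mathbb E|Z|^2$.

Let $v_K$ be the volume of the unit ball. Since $\Pr(|Z|\le t)\le v_Kt^K$, we have
$$\theta_K\ge\frac K{K+2}\,v_K^{-2/K}>0 .$$

Among random codewords with a given mean, the variance is smallest for the barycentric weights of a Delaunay simplex containing that mean [17,8]. This least variance is at most the squared circumradius of the simplex. Its integral over a simplex $T$ with vertices $a_i$ equals
$$\frac{|T|}{(K+1)(K+2)}\sum_{i<j}|a_i-a_j|^2 .$$

For $K=1$ this is $|T|^3/6$, and there is at most one interval per unit length. Jensen's inequality gives $\theta_1\ge1/6$.

For $K=2$ it is at least $|T|^2/\sqrt3$, by Weitzenböck's inequality. By Euler's formula, a periodic Delaunay triangulation has at most two triangles per unit area. Cauchy–Schwarz gives $\theta_2\ge1/(2\sqrt3)$.

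**Upper Bounds.** Take a lattice of covolume one, and round barycentrically in a periodic Delaunay triangulation. Mapping the lattice linearly onto $\mathbb Z^K$ gives a scheme with $N=1$ and $\mathbb E[Z\mid X]=0$. It is balanced, because $\mathbb E[Z\mid Y]=\mathbb EZ=0$. By the AM–GM inequality, its value in (2) is at most $\mathbb E|Z|^2$, computed in the original coordinates.

The integers and the triangular lattice attain the two lower bounds above. In general, $\mathbb E|Z|^2$ is at most the squared covering radius of the lattice. Rogers [18] proved that there are lattice coverings of $\mathbb R^K$ by balls with density $e^{o(K)}$. Hence $\theta_K\le(1+o(1))\,v_K^{-2/K}$. Stirling's formula gives $v_K^{-2/K}\sim K/(2\pi e)$. ∎

## References

1. B. Yu, K. Sun, H. Wang, Z. Lin, Z. Zhu. On leveraging unlabeled data for concurrent positive-unlabeled classification and robust generation. arXiv:2006.07841.
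2. K. K. Thekumparampil, A. Khetan, Z. Lin, S. Oh. Robustness of conditional GANs to noisy labels. NeurIPS, 2018.
3. T. Kaneko, Y. Ushiku, T. Harada. Label-noise robust generative adversarial networks. CVPR, 2019.
4. I. Goodfellow et al. Generative adversarial nets. NeurIPS, 2014.
5. S. Graf, H. Luschgy. *Foundations of Quantization for Probability Distributions.* Springer, 2000.
6. C. Liu, M. Belkin. Clustering with Bregman divergences: an asymptotic analysis. NeurIPS, 2016.
7. G. Boutoille, G. Pagès. Zador theorem for optimal quantization with respect to Bregman divergences. arXiv:2604.02354.
8. G. Pagès, B. Wilbertz. Intrinsic stationarity for vector quantization: foundation of dual quantization, arXiv:1010.4642; Sharp rate for the dual quantization problem, arXiv:1012.3441.
9. P. M. Gruber. Volume approximation of convex bodies by inscribed polytopes. Math. Ann. 281, 1988.
10. C. Ding, T. Li, M. I. Jordan. Convex and semi-nonnegative matrix factorizations. IEEE TPAMI 32, 2010.
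11. E. E. Berdysheva, B.-Z. Li. On $L^p$-convergence of Bernstein–Durrmeyer operators with respect to arbitrary measure. Publ. Inst. Math. 96, 2014.
12. P. Hall, M. P. Wand. On the accuracy of binned kernel density estimators. J. Multivariate Anal. 56, 1996.
13. F. Cavalletti, M. Westdickenberg. The polar cone of the set of monotone maps. arXiv:1305.2692.
14. I. Fonseca, S. Müller. Quasi-convex integrands and lower semicontinuity in $L^1$. SIAM J. Math. Anal. 23, 1992.
15. H. Debrunner, P. Flor. Ein Erweiterungssatz für monotone Mengen. Arch. Math. 15, 1964.
16. G. Alberti, L. Ambrosio. A geometrical approach to monotone functions in $\mathbb R^n$. Math. Z. 230, 1999.
17. V. T. Rajan. Optimality of the Delaunay triangulation in $\mathbb R^d$. Discrete Comput. Geom. 12, 1994.
18. C. A. Rogers. Lattice coverings of space. Mathematika 6, 1959.
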